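# The optimal rank and memory of moving-window singular value decomposition, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental singular value decomposition (SVD) is often applied to a moving window of a data stream. We determine, up to logarithmic factors, how large the stored model must be when old rows cannot be read again. For a window $A$ with $d$ columns, we require every squared singular value to within $\varepsilon(\sigma_i^2+\|A-A_k\|_F^2/k+\nu)$, where $k\le d$ is a target rank and $\nu>0$ is an arbitrarily small floor. A deterministic method achieves this at all times with $\tilde O(k/\varepsilon)$ stored rows, and it also gives a nearly optimal rank-$k$ subspace. If only singular values are wanted and the stream is fixed in advance, a randomized method needs $\tilde O(k^2/\varepsilon^2)$ numbers and answers each query correctly with probability $0.9$. Conversely, for small $\varepsilon$, large $d$, $\nu\le1$ and window length at least $k/\varepsilon$, every algorithm needs $\Omega((k/\varepsilon)\min\{d,k/\varepsilon\})$ bits, even for the largest singular value alone. The notation $\tilde O$ hides logarithmic factors in the window length, $d$, $1/\varepsilon$, and the ratio of the largest window energy to $\nu$.

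**Key words.** Singular value decomposition, Moving window, Low-rank approximation, Streaming algorithms, Lower bounds.

**AMS subject classifications.** 15A18, 65F55, 68W27.

## 1. Introduction

Sensors, networks and transaction systems produce data continuously, and often only the latest observations matter. Principal component analysis is then carried out on a moving window. Each arrival adds a row to the data matrix and retires another, and a small model has to follow both changes.

The usual tool is the incremental SVD of Bunch and Nielsen [4] and Brand [2]. Jiang and Chaudhuri [10] accelerated it with arrowhead and diagonal-plus-rank-one eigensolvers and tested it on moving windows. They gave error bounds that improve with the stored rank but grow with the number of updates, and they asked for an explicit optimal rank. We study this question over all algorithms: how much must be stored to reach a given accuracy on a moving window?

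Let $A$ be the current window, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and best rank-$k$ approximation $A_k$. We ask for estimates with

$$|\tilde\sigma_i^2-\sigma_i^2|\le\varepsilon(\sigma_i^2+\theta),\qquad \theta=\frac{\|A-A_k\|_F^2}{k}+\nu. \tag{1.1}$$

The error refers to the current window only, however large the expired rows were.

Several related problems have been studied. When rows never expire, Frequent Directions [8] attains (1.1) with $O(k/\varepsilon)$ rows, and Woodruff [15] showed that this size is essentially optimal for finding a rank-$k$ subspace. Wei et al. [14] and Yin et al. [16, 17] adapted that method to windows. Their error is $\varepsilon\|A\|_F^2$, which does not decrease when $A$ is close to low rank. Braverman et al. [3] obtained relative error on windows by selecting about $k/\varepsilon^2$ rows, or $d/\varepsilon^2$ rows for a spectral approximation. They need no floor $\nu$, but their logarithmic factors involve a condition number. For singular values alone, Andoni and Nguyen [1] used $O(k^2/\varepsilon^4)$ linear measurements, Swartworth and Woodruff [13] settled the case of additive error $\varepsilon\|A\|_F$, and Li and Woodruff [12] proved lower bounds for linear sketches. A linear sketch can remove a row only if that row is supplied again.

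We prove three results.

1. A deterministic method satisfies (1.1) with $\tilde O(k/\varepsilon)$ stored rows, at all times and for all windows up to a given length. It also gives a rank-$k$ subspace that is $(1+O(\varepsilon))$-optimal up to the floor (Theorem 4.1).
2. For a stream fixed in advance, a randomized method satisfies (1.1) with probability $0.9$ per query and stores $\tilde O(k^2/\varepsilon^2)$ numbers (Theorem 4.2).
3. For small $\varepsilon$, large $d$, $\nu\le1$ and window length at least $k/\varepsilon$, every algorithm needs $\Omega((k/\varepsilon)\min\{d,k/\varepsilon\})$ bits to satisfy (1.1) for $i=1$ (Theorem 5.1).

In this range the optimal rank is therefore $k/\varepsilon$, and the optimal memory for singular values is $(k/\varepsilon)\min\{d,k/\varepsilon\}$, both up to logarithmic factors. The upper bounds concern new methods, not the basic truncated update.

Some ingredients are borrowed. Compressing dyadic blocks in reverse time order comes from [3], and the determinant estimate in Lemma 3.1 follows [3, 5]. Emitting a time-stamped direction when it exceeds a scalar threshold is the idea of [16]. Our threshold is a matrix that grows with the data, and this gives relative error at cost $1/\varepsilon$. Theorem 4.2 uses a telescoping sum as in multilevel Monte Carlo [9] and a two-block eigenvalue estimate similar to [13, Lemma 3]. The lower bound uses the truncated second-moment method, which [12] applied to linear sketches.

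Section 2 collects background. Section 3 describes the method, Section 4 proves the upper bounds, Section 5 proves the lower bound, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\lesssim$ hides an absolute constant.

## 2. Preliminary research

**2.1. The moving-window model.** Rows $a_1,a_2,\ldots\in\mathbb R^d$ arrive one at a time and are seen once. A *window* consists of the latest $w'$ rows, for any $w'\le w$. The parameters $w$, $1\le k\le d$, $0<\varepsilon\le1/2$ and $\nu>0$ are given, together with a bound $F$ on the squared Frobenius norm of every window. Memory means what is kept between arrivals. We use exact arithmetic and treat the word length in Section 4.3.

**2.2. The tail of a matrix.** For $S\succeq0$, let

$$\tau(S)=\frac1k\sum_{i>k}\lambda_i(S)=\frac1k\min_\Pi\operatorname{tr}((I-\Pi)S),$$

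where $\Pi$ ranges over orthogonal projectors of rank $k$. The second formula shows that $\tau$ is monotone and that $\tau(S)+\tau(S')\le\tau(S+S')$. Separating the first $k$ eigenvalues from the rest gives

$$\operatorname{tr}\big(S(S+tI)^{-1}\big)\le k+k\tau(S)/t\qquad(t>0). \tag{2.1}$$

**2.3. Random matrices.** A *sign matrix of width $s$* is a $d\times s$ matrix with unbiased random entries $\pm s^{-1/2}$.

**Lemma 2.1** (Cohen, Nelson and Woodruff [6, Theorem 1 and Section A.1]). *There is an absolute constant $C$ with the following property. Let $T$ be a fixed matrix, $\ell\ge1$ an integer, and $e,p\in(0,1/2)$. Let $G$ be a sign matrix of width at least $C(\ell+\log(1/p))/e^2$. With probability at least $1-p$,*

$$\|T(GG^\top-I)T^\top\|\le e\,(\|T\|^2+\|T\|_F^2/\ell).$$

The proof needs only moments of order $O(\ell+\log(1/p))$ of $\|G^\top x\|^2-\|x\|^2$, for $x$ in a net. Hence $O(\ell+\log(1/p))$-wise independent signs suffice, and $G$ can be generated from that many words.

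A standard Gaussian $m\times n$ matrix $X$ and a chi-square variable satisfy [7, 11]

$$\Pr(\|X\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2},\qquad \Pr(\chi_n^2<n-2\sqrt{nt})\le e^{-t}. \tag{2.2}$$

If $u$ is uniform on the unit sphere of $\mathbb R^m$, then

$$\mathbb E e^{\langle u,z\rangle}\le e^{\|z\|^2/(2m)},\qquad \mathbb E e^{sm\|Ru\|^2}\le\det(I-2sR^\top R)^{-1/2} \tag{2.3}$$

for $s\ge0$ with $2s\|R\|^2<1$. The first bound is standard. The second follows from it by writing $e^{\|y\|^2/2}=\mathbb E e^{\langle g,y\rangle}$ with $g$ standard Gaussian.

## 3. The proposed moving-window SVD method

The model is a list of rows with distinct time stamps. To answer a query, we take the SVD of the stored rows whose stamps lie in the window. Set

$$h=\lceil\log_2w\rceil,\qquad \delta=\frac{\varepsilon}{h+1},\qquad L=1+\log(1+wF/\nu),\qquad b=\lceil 3kL/\delta\rceil.$$

**3.1. Compressing a list of rows.** Algorithm 1 reads a list from the newest row to the oldest. The matrix $E$ holds what has been read but not yet represented in the output.

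> **Algorithm 1. Compression**
>
> Input: stamped rows $y_1,\dots,y_m$, newest first. Start with $S=E=0$.
>
> For $i=1,\dots,m$:
> 1. Set $S\leftarrow S+y_iy_i^\top$, $E\leftarrow E+y_iy_i^\top$ and $H\leftarrow S+(\tau(S)+\nu/w)I$.
> 2. Find the largest eigenvalue $\mu$ of $Ev=\mu Hv$ and an eigenvector $v$.
> 3. If $\mu>\delta$, output $z=Ev/\sqrt{v^\top Ev}$ with the stamp of $y_i$, and set $E\leftarrow E-zz^\top$.

Write $S_i,E_i,H_i$ for the values after step $i$. Let $Y_i$ contain the first $i$ input rows, and let $O_i$ contain the rows output by then.

**Lemma 3.1.** *For every $i$, $O_i=Q^\top Y_i$ for a matrix $Q$ with orthonormal columns, and*

$$0\preceq Y_i^\top Y_i-O_i^\top O_i=E_i\preceq\delta H_i. \tag{3.1}$$

*If $\|Y_m\|_F^2\le F$, at most $b$ rows are output.*

*Proof.* We maintain $E=Y_i^\top NY_i$, where $N=I-QQ^\top$ is an orthogonal projector. Reading a row replaces $N$ by $\operatorname{diag}(N,1)$. An output equals $Y_i^\top q$ with $q=NY_iv/\|NY_iv\|$. This is a unit vector in the range of $N$, and it becomes a new column of $Q$. This proves the first claim and $E_i\succeq0$.

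Since $\tau$ is monotone, $H_{i-1}\preceq H_i$. By induction, $E_{i-1}\preceq\delta H_i$. By interlacing, the matrix

$$H_i^{-1/2}(E_{i-1}+y_iy_i^\top)H_i^{-1/2}$$

has at most one eigenvalue above $\delta$. Step 3 replaces that eigenvalue by zero, which proves (3.1).

To count the outputs, follow the nonnegative quantity $\operatorname{tr}(H^{-1}E)$, which starts at zero. Step 1 raises it by at most $y_i^\top H_i^{-1}y_i$, and each output lowers it by more than $\delta$. It is therefore enough to show that

$$\sum_i y_i^\top H_i^{-1}y_i\le3kL. \tag{3.2}$$

Put $t_i=\tau(S_i)+\nu/w$ and $\psi(S,t)=\log\det(I+S/t)$. The determinant formula for a rank-one update gives

$$y_i^\top H_i^{-1}y_i\le-\log(1-y_i^\top H_i^{-1}y_i)=\psi(S_i,t_i)-\psi(S_{i-1},t_i).$$

By (2.1), $-t\,\partial_t\psi(S_{i-1},t)\le2k$ for $t\ge t_{i-1}$. Hence

$$\psi(S_{i-1},t_{i-1})-\psi(S_{i-1},t_i)\le2k\log(t_i/t_{i-1}).$$

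The sum in (3.2) is thus at most $\psi(S_m,t_m)+2k\log(t_m/t_0)$. The first $k$ eigenvalues contribute at most $k(L-1)$ to $\psi(S_m,t_m)$, and the others contribute at most $k$. Also $t_m/t_0\le1+wF/\nu$. This proves (3.2). ∎

**3.2. Adding and removing a row.** An output of Algorithm 1 involves no row older than its stamp. Removal therefore needs no downdating.

> **Algorithm 2. Update at time $T$**
> 1. Store $a_T$ with stamp $T$.
> 2. Delete the stored row with stamp $T-w$, if there is one.
> 3. If $b$ divides $T$, take the largest $\ell\le h$ such that $2^\ell b$ divides $T$. Replace the stored rows with stamps in $(T-2^\ell b,T]$ by their compression.

We call $(T-2^\ell b,T]$ the *interval* of this compression and $\ell$ its *level*. Intervals of the same level are disjoint.

Fix a window $A$, and let $B$ consist of the stored rows with stamps in it. In any compression, the input rows with stamps in the window form an initial segment of the input. Lemma 3.1 and induction therefore give

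$$B=Q^\top A,\qquad Q^\top Q=I, \tag{3.3}$$

both before and after each compression. In particular, every input to Algorithm 1 has squared Frobenius norm at most $F$.

**3.3. Complexity.** The binary expansion of $\lfloor T/b\rfloor$ divides the past into completed intervals of level $h$, at most one completed interval of each lower level, and at most $b$ fresh rows. Each of these intervals holds at most $b$ stored rows. Since $2^hb\ge w$, at most one completed interval of level $h$ has unexpired rows. The number of stored rows is thus at most

$$r=(h+2)b=O\!\left(\frac k\varepsilon\,L\log^2(2w)\right). \tag{3.4}$$

A compression of $m$ rows can be done in an orthonormal basis of their span. It costs $O(dm^2+m^4)$ operations if a symmetric eigenproblem of order $m$ is charged $O(m^3)$. At level $\ell$ we have $m\le(\ell+1)b$, and this level occurs at most once every $2^\ell b$ arrivals. The amortized cost is therefore $O(db+b^3)$ per row.

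## 4. Rank and accuracy

Does the error accumulate as the window moves? And are $d$ numbers per stored row needed if only singular values are wanted? Both answers are negative.

### 4.1. Accuracy of the stored model

**Theorem 4.1.** *In the model of Section 2.1, Algorithm 2 stores at most the number of rows in (3.4). At every time and for every window $A$, the stored rows $B$ with stamps in that window satisfy*

$$0\preceq A^\top A-B^\top B\preceq\varepsilon(A^\top A+\theta I). \tag{4.1}$$

*Consequently, $\tilde\sigma_i=\sigma_i(B)$ satisfies (1.1) for all $i$. The projector $\Pi$ onto $k$ leading eigenvectors of $B^\top B$ satisfies*

$$\|A-A\Pi\|_F^2\le\frac{(1+\varepsilon)\|A-A_k\|_F^2+\varepsilon k\nu}{1-\varepsilon}. \tag{4.2}$$

*Proof.* Let $W$ be the set of arrival times of the rows of $A$. No stamp in $W$ has been deleted by Step 2 of Algorithm 2. Hence $D=A^\top A-B^\top B$ is the sum of the losses (3.1) over the compressions whose intervals $\mathcal I$ meet $W$.

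For such a compression, let $C_{\mathcal I}=\sum_{t\in\mathcal I\cap W}a_ta_t^\top$. The set $\mathcal I\cap W$ was itself a window when the compression took place. By (3.3), the corresponding input rows had Gram matrix at most $C_{\mathcal I}$. The loss thus lies between $0$ and

$$\delta\big(C_{\mathcal I}+(\tau(C_{\mathcal I})+\nu/w)I\big).$$

At each level the intervals are disjoint, and at most $w$ of them meet $W$. By the properties of $\tau$, the losses at that level sum to at most $\delta(A^\top A+\theta I)$. Summing over the $h+1$ levels gives (4.1). Monotonicity of eigenvalues then gives (1.1).

Let $\Pi_*$ be an optimal rank-$k$ projector for $A$, and let $\Pi'$ project onto the sum of the ranges of $\Pi$ and $\Pi_*$. The projector $\Pi$ is optimal for $B$, and $\Pi'-\Pi$ is a projector of rank at most $k$. Therefore

$$\|A-A\Pi\|_F^2-\|A-A_k\|_F^2\le\operatorname{tr}(D(\Pi_*-\Pi))\le\operatorname{tr}(D(\Pi'-\Pi))\le\varepsilon(\|A-A\Pi\|_F^2+k\theta).$$

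Rearranging proves (4.2). ∎

### 4.2. The case of singular values alone

**Theorem 4.2.** *In the model of Section 2.1, let $L'=1+\log(1+dwF/\nu)$. There is a randomized algorithm that stores*

$$O\!\left(\frac{k^2}{\varepsilon^2}\,L'^2\log^4(2w)\log^4(2/\varepsilon)\right)$$

*numbers and has the following property. For every fixed stream, time and window, with probability at least $0.9$ its estimates satisfy (1.1) for all $i$.*

*Proof.* We run Algorithm 2 at several ranks, using shorter rows at the higher ranks.

*Construction.* Choose $\eta=2^{-J}\in(c\varepsilon/2,c\varepsilon]$, where $c$ is a small absolute constant. Let $P$ be a sign matrix of width $Ck/\eta$, where $C$ is a large integer constant. For $j=0,\dots,J$, run a copy of Algorithm 2 on the rows $a_t^\top P$, with tolerance $\varepsilon_j=2^{-j-1}$.

Since $\|P\|_F^2=d$, these copies may use the energy bound $dF$. Copy $j$ stores at most $2^jr_0$ rows, where $r_0$ is the bound (3.4) for copy $0$. Thus $k\le r_0=O(kL'\log^2(2w))$.

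Independently of $P$, draw sign matrices $G_0,\dots,G_J$ of widths

$$s_j=C(J+1)^3r_0\,\eta^{-2}2^{-j}.$$

In copy $j$, attach to each row the extra coordinates $a_t^\top G_j$ and, if $j<J$, $a_t^\top G_{j+1}$. They undergo the same linear combinations as the row but play no part in choosing them. The total storage, including the seeds, is $O((J+1)^4r_0^2\eta^{-2})$, as claimed.

Fix a window $A$. By (3.3), copy $j$ holds $B_jP$, $B_jG_j$ and (for $j<J$) $B_jG_{j+1}$, where $B_j=Q_j^\top A$. The matrix $Q_j$ has orthonormal columns and depends only on $P$ and the stream.

Put $M=B_J$. For $0\le j<J$, let $Z_j$ minimize $\|MP-ZB_jP\|$ subject to $\|Z\|\le2$, and put $M_j=Z_jB_j$. Set $M_J=M$ and $M_{-1}=0$. The stored numbers determine the symmetric matrix

$$K=\sum_{j=0}^J\left(M_jG_jG_j^\top M_j^\top-M_{j-1}G_jG_j^\top M_{j-1}^\top\right).$$

We return $\tilde\sigma_i^2=\max\{\lambda_i(K),0\}$, followed by zeros.

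*Step 1: combinations chosen for $AP$ also work for $A$.* Write $\tilde A=AP$. Apply Lemma 2.1 to $(AA^\top+\eta\theta I)^{-1/2}A$, with $\ell=2k/\eta$ and $e=1/4$. This matrix has norm at most $1$, and its squared Frobenius norm is at most $\ell$ by (2.1). With probability at least $0.99$, we obtain

$$AA^\top\preceq2\tilde A\tilde A^\top+\eta\theta I. \tag{4.3}$$

By Markov's inequality, $\|(A-A_k)P\|_F^2\le100\|A-A_k\|_F^2$ with probability at least $0.99$. Fix $P$ for which both events hold, and put $\tilde\theta=100\theta$. With $N_j=I-Q_jQ_j^\top$, Theorem 4.1 gives

$$\tilde A^\top N_j\tilde A\preceq\varepsilon_j(\tilde A^\top\tilde A+\tilde\theta I). \tag{4.4}$$

Let $f(x)=x/(x+\tilde\theta)$. Inequality (4.4) is equivalent to $\|N_jf(\tilde A\tilde A^\top)N_j\|\le\varepsilon_j$. The function $f$ is operator monotone, and $f(2x+\eta\theta)\le2f(x)+\eta$. Hence (4.3) gives $\|N_Jf(AA^\top)N_J\|\le2\eta$. Applying the same equivalence to $A$,

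$$0\preceq A^\top A-M^\top M\preceq2\eta(A^\top A+100\theta I). \tag{4.5}$$

Next, fix $0\le j<J$ and let $\Lambda=(B_jP)^\top B_jP+\varepsilon_j\tilde\theta I$. By (4.4),

$$(MP)^\top MP\preceq\tilde A^\top\tilde A\preceq2\Lambda.$$

The matrix $Z=MP\Lambda^{-1}(B_jP)^\top$ therefore has norm at most $\sqrt2$, and

$$\|MP-ZB_jP\|^2=\|\varepsilon_j\tilde\theta MP\Lambda^{-1}\|^2\le2\varepsilon_j\tilde\theta.$$

The minimizer $Z_j$ does at least as well. Now $M-M_j=(Q_J^\top-Z_jQ_j^\top)A$, and the first factor has norm at most $3$. So (4.3) yields

$$\|M-M_j\|^2\le4\varepsilon_j\tilde\theta+9\eta\theta\le209\cdot2^{-j}\theta. \tag{4.6}$$

*Step 2: the error of the telescoping sum.* Choose units in which $\theta=1$. Put $\Delta=K-MM^\top$ and $|x|=\|M^\top x\|$. For $0\le a<J$, let $V_a$ be spanned by the eigenvectors of $MM^\top$ with eigenvalues above $2^{-a}$. Let $V_J$ be the whole space on which $MM^\top$ acts.

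For $a<J$ we have $\dim V_a\le k+2^ak$, because $\sigma_i(M)\le\sigma_i(A)$. Also $\operatorname{rank}M_j\le2^jr_0$. Hence the subspace

$$U_{j,a}=M_j^\top V_a+M_{j-1}^\top V_a$$

has dimension at most $4r_02^{\min(a,j)}$, and it does not depend on $G_j$.

Apply Lemma 2.1 to orthonormal bases of these subspaces, with $p=1/(100(J+1)^2)$. With probability at least $0.99$, for all $j,a$ the bilinear form of $R_j=G_jG_j^\top-I$ on $U_{j,a}$ has norm at most

$$e_{j,a}=\frac{\eta\,2^{(j+\min(a,j))/2}}{J+1}.$$

With $D_j=M_j-M_{j-1}$, we have

$$\Delta=M_0R_0M_0^\top+\sum_{j=1}^J\left(D_jR_jM_j^\top+M_{j-1}R_jD_j^\top\right).$$

By (4.6), $\|D_j\|\lesssim2^{-j/2}$ for $j\ge1$, and $\|M_j^\top x\|\lesssim|x|+2^{-j/2}\|x\|$ for $j\ge0$. Let $x,y\in V_a$. The first term contributes at most a constant times $\eta(|x|+\|x\|)(|y|+\|y\|)$ to $|x^\top\Delta y|$. Term $j\ge1$ contributes at most a constant times

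$$e_{j,a}\left[2^{-j/2}(\|x\|\,|y|+|x|\,\|y\|)+2^{-j}\|x\|\|y\|\right].$$

Summing gives, for all $x,y\in V_a$,

$$|x^\top\Delta y|\lesssim\eta\left[|x|\,|y|+\|x\|\|y\|+2^{a/2}(\|x\|\,|y|+|x|\,\|y\|)\right]. \tag{4.7}$$

*Step 3: the eigenvalues.* Let $\mu=\lambda_i(MM^\top)$, and let $C_1$ be a large absolute constant. We show that $|\tilde\sigma_i^2-\mu|\lesssim\eta(\mu+1)$.

The lower estimate is trivial if $\mu\le C_1\eta$. Otherwise, take the least $a\ge0$ with $2^{-a}<\mu$, so that $2^a\le1+2/\mu$. The span of the first $i$ eigenvectors lies in $V_a$, and on it $\|x\|\le|x|/\sqrt\mu$. There, (4.7) gives

$$|x^\top\Delta x|\le C_2\eta(1+1/\mu)|x|^2,$$

with $C_2$ independent of $C_1$. The coefficient is below $1$ when $C_1$ is large and $c$ is small. The Courant–Fischer theorem gives $\lambda_i(K)\ge\mu-C_2\eta(\mu+1)$.

For the upper estimate, let $t=\max\{\mu,C_1\eta\}$. Take the least $a\ge0$ with $2^{-a}\le t/4$, so that $2^a\le1+8/t$. Let $x$ be a unit vector in the span of the eigenvectors of index at least $i$. Write $x=x_1+x_2$, where $x_1\in V_a$ belongs to the eigenvalues in $(t/4,t]$ and $x_2$ to those in $[0,t/4]$.

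Using (4.7) first on $V_a$ and then on $V_J$, we get

$$|x_1^\top\Delta x_1|\lesssim\eta(t+1),\qquad |x_l^\top\Delta x_2|\le g\|x_l\|\|x_2\|\quad(l=1,2),$$

where $g\lesssim\eta t+\eta+\sqrt{\eta t}$. For large $C_1$ and small $c$, we have $g\le t/4$. Moreover,

$$2g\|x_1\|\|x_2\|\le(t/2)\|x_2\|^2+2g^2/t,\qquad g^2/t\lesssim\eta(t+1).$$

It follows that

$$x^\top Kx\le t\|x_1\|^2+(t/4+t/4+t/2)\|x_2\|^2+O(\eta(t+1))=t+O(\eta(t+1)).$$

Courant–Fischer gives the upper estimate. For indices beyond the order of $K$, both $\tilde\sigma_i$ and $\sigma_i(M)$ are zero. Combining these estimates with (4.5) and taking $c$ small proves (1.1). The total failure probability is at most $0.03$. ∎

### 4.3. Word length

Suppose that stored entries are rounded to multiples of $\zeta$. Lemma 3.1 applies to whatever rows a compression receives. Its coefficient matrix therefore still has orthonormal columns and does not amplify earlier errors.

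In each copy of Algorithm 2, at most $(h+2)w$ insertions and compressions affect a window. Each stored matrix thus differs from the exact combination with the same coefficients by at most the sum of that many rounding errors. The Gram matrices, their tails and $K$ then change by at most $\zeta$ times a polynomial in $w,d,1/\varepsilon,F,1/\nu$. For $K$ this uses $\|Z_j\|\le2$.

If $1/\zeta$ is a sufficiently large polynomial in these quantities, all changes are far below $\varepsilon\nu$. After adjusting constants, both methods still satisfy (1.1), with words of logarithmic length. This is a statement about storage, not a floating-point analysis of the eigensolver.

## 5. A lower bound for all algorithms

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $1\le k\le d$, $\varepsilon\le c$, $w\ge k/\varepsilon$ and $\nu\le1$. Suppose that a randomized algorithm estimates the largest singular value of the last $w$ rows. Suppose it satisfies (1.1) for $i=1$ with probability at least $2/3$ on every stream with integer entries of magnitude at most $(k/\varepsilon)^4$. Then its memory is at least*

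$$c\,\frac k\varepsilon\min\Big\{d,\frac k\varepsilon\Big\}\quad\text{bits}.$$

We first show that a short summary of a Gaussian block cannot reveal a hidden correlation with a later block. We then use expiry to let any one of many blocks be tested.

### 5.1. A hidden correlation

Let $X$ and $G$ be standard Gaussian $m\times n$ matrices, let $g$ be standard Gaussian in $\mathbb R^n$, and let $u,v$ be uniform unit vectors in $\mathbb R^m$, all independent. Put $x=X^\top u$, $\alpha=\sqrt{m/n}$ and $\rho=20\alpha$. For $\rho<1$, define

$$Y^{(0)}=G,\qquad Y^{(1)}=(I-vv^\top)G+v\big(\rho x+\sqrt{1-\rho^2}\,g\big)^\top.$$

Each of these matrices is standard Gaussian on its own. Below, $I(\cdot\,;\cdot)$ is mutual information in natural units.

**Lemma 5.2.** *There are constants $\kappa>0$, $m_0$ and an integer $C_0\ge10^6$ with the following property. Let $m\ge m_0$ and $n=C_0m$. Let $\Xi$ be a random variable such that $(\Xi,X)$ is independent of $(G,g,u,v)$ and $I(\Xi;X)\le\kappa mn$. Then the laws of $(\Xi,Y^{(0)})$ and $(\Xi,Y^{(1)})$ have total variation distance at most $1/7$.*

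*Proof.* Set

$$\Gamma=2\cdot20^4,\qquad\gamma=\frac1{50\Gamma},\qquad\beta=\frac{\gamma}{128(64\Gamma+2)},\qquad\kappa=\frac\beta{1000},$$

and take an integer $C_0\ge\max\{32\Gamma,1/\beta\}$.

*A typical event.* Let $f$ be the conditional density of $X$ given $\Xi$, and let $f_u$ be that of $x$ given $(\Xi,u)$. Both are taken relative to standard Gaussian measure. Then $\mathbb E\log f(X)\le\kappa mn$.

For any orthonormal basis $u_1,\dots,u_m$, the vectors $X^\top u_i$ are independent, so $\sum_iI(\Xi;X^\top u_i)\le I(\Xi;X)$. Averaging over bases gives $\mathbb E\log f_u(x)\le\kappa n$.

The negative part of either logarithm has expectation at most $1$, since $-t\log t\le1$. By Markov's inequality and (2.2), for large $m$ the event

$$\mathcal G=\big\{f(X)\le e^{\beta mn},\ \ f_u(x)\le e^{\beta n},\ \ \|X\|\le2\sqrt n,\ \ \|x\|^2\ge n/2\big\}$$

has probability at least $0.99$.

*The second moment.* The density of $N(sx,(1-s^2)I)$ relative to $N(0,I)$ is

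$$p_s(x,y)=(1-s^2)^{-n/2}\exp\frac{2s\langle x,y\rangle-s^2(\|x\|^2+\|y\|^2)}{2(1-s^2)}.$$

The likelihood ratio of the second law to the first is $\mathcal L(\Xi,Y)=\mathbb E[p_\rho(x,Y^\top v)\mid\Xi]$, with $Y$ held fixed. Define $\mathcal L'$ by inserting the indicator of $\mathcal G$ in this expectation. Write $\mathbb E_0$ for expectation under the first law.

Let $(X',u',v')$ be a conditionally independent copy of $(X,u,v)$ given $\Xi$, with corresponding $x'$ and $\mathcal G'$. For standard Gaussian $Y$, the vectors $Y^\top v$ and $Y^\top v'$ have correlation $\langle v,v'\rangle$. Composing the kernels $p_s$ multiplies their parameters. Hence

$$\mathbb E_0\mathcal L'^2=\mathbb E\big[1_{\mathcal G\cap\mathcal G'}\,p_s(x,x')\big],\qquad s=\rho^2\langle v,v'\rangle.$$

Put $R=XX'^\top/n$ and $\omega=\langle x,x'\rangle/n=u^\top Ru'$. On $\mathcal G\cap\mathcal G'$ we have $\|x\|^2+\|x'\|^2\ge n$. Together with $-\log(1-s^2)\le s^2/(1-s^2)$, this gives

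$$p_s(x,x')\le\exp\big(sn\omega/(1-s^2)\big).$$

The variable $s$ is symmetric and $|s|\le1/2$. The average of the right side over $v,v'$ is therefore at most that of $\cosh(2sn\omega)$. By (2.3),

$$\mathbb E_0\mathcal L'^2\le\mathbb E\big[1_{\mathcal G\cap\mathcal G'}\,e^{\Gamma m\omega^2}\big]. \tag{5.1}$$

We divide the last expectation into four parts.

(i) Suppose $\omega^2>64\beta$. Since $\Gamma m\le n/32$, the integrand is at most $e^{n\omega^2/16-2\beta n}$. Condition on $(\Xi,u,X',u')$ and replace the law of $x$ by the standard Gaussian law. On $\mathcal G$ this costs a factor of at most $e^{\beta n}$. Then $\omega$ is centered Gaussian with variance at most $4/n$. This part is at most $\sqrt2e^{-\beta n}$.

In the other three parts $\omega^2\le64\beta$, so the integrand is at most $e^{64\Gamma\beta m}$.

(ii) Suppose $\|R\|_F^2>48\beta m$. If $X$ is standard Gaussian and $X'$ is fixed with $\|X'\|\le2\sqrt n$, then $\|R\|_F^2$ is dominated by $(4/n)\chi^2_{m^2}$. Since $m\le\beta n$,

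$$\Pr(\chi^2_{m^2}>12\beta mn)\le2^{m^2/2}e^{-3\beta mn}\le e^{-2\beta mn}.$$

Changing the law of $X$ costs at most $e^{\beta mn}$ on $\mathcal G$. This part is at most $e^{64\Gamma\beta m-\beta mn}$.

(iii) Suppose $\|R\|_F^2\le48\beta m$ and $\|Ru'\|^2>\gamma$. We have $\|R\|\le4$, and $u'$ is independent of $R$. By (2.3),

$$\mathbb E_{u'}e^{m\|Ru'\|^2/64}\le e^{\|R\|_F^2/32}\le e^{2\beta m}.$$

By Markov's inequality, this part is at most $e^{(64\Gamma+2)\beta m-\gamma m/64}=e^{-\gamma m/128}$.

(iv) In the remaining case $\|Ru'\|^2\le\gamma$. Drop the other restrictions and average $e^{\Gamma m\langle u,Ru'\rangle^2}$ over $u$. By (2.3), this part is at most $(1-2\Gamma\gamma)^{-1/2}<1.03$.

For large $m$, (5.1) is thus at most $1.05$. Since $\mathbb E_0\mathcal L'\ge0.99$, we get $\mathbb E_0(\mathcal L'-1)^2\le0.07$. Also $\mathbb E_0|\mathcal L-\mathcal L'|\le0.01$. The total variation distance is at most $(\sqrt{0.07}+0.01)/2<1/7$. ∎

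### 5.2. Proof of Theorem 5.1

Put $\alpha=C_0^{-1/2}$, $c_1=\alpha/60$ and $D=\min\{d,c_1k/\varepsilon\}$. Set

$$m=\lfloor D/C_0\rfloor,\qquad n=C_0m,\qquad q=\lfloor c_1k/(\varepsilon n)\rfloor.$$

For suitable $c$ and $C$, the integer $m$ is as large as needed, $n\ge D/2\ge k/2$, and $q\ge1$. The quantity $\kappa qmn$ is at least an absolute constant times $(k/\varepsilon)\min\{d,k/\varepsilon\}$. Suppose, for a contradiction, that the algorithm keeps at most $\kappa qmn$ bits.

*The stream.* We describe a real stream in the first $n$ coordinates and round it afterward. Begin with independent standard Gaussian $m\times n$ blocks $X_1,\dots,X_q$. Let $\Xi_i$ consist of the memory after all these blocks, the algorithm's random coins, and $X_{i+1},\dots,X_q$. By independence and the chain rule, $\sum_iI(\Xi_i;X_i)\le\kappa qmn$. Fix $i$ with $I(\Xi_i;X_i)\le\kappa mn$.

Let $Y$ be $Y^{(0)}$ or $Y^{(1)}$, formed from $X=X_i$. Put $\mu=9qn$. Continue the stream with the $n$ rows of

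$$\Big(\mu I-\sum_{j>i}X_j^\top X_j\Big)^{1/2},$$

or with $n$ zero rows if the matrix in parentheses is not positive semidefinite. Then append $Y$. Finally, append zero rows until the last $w$ rows begin exactly with $X_i$. This is possible because $qm+n+m\le k/\varepsilon\le w$.

The continuation uses only $(\Xi_i,Y)$, so the final answer is a function of this pair.

*The gap.* By (2.2), the following statements hold with probability tending to $1$ as $m$ grows, uniformly in $q$. The square root exists, so the final window has Gram matrix

$$\mu I+X^\top X+Y^\top Y.$$

Both $\|X\|$ and $\|Y\|$ are at most $2\sqrt n$, so $\sigma_1^2\le17qn$. If $Y=Y^{(0)}$, then

$$\sigma_1^2\le\mu+(\sqrt n+\sqrt{2m}+\sqrt m)^2\le\mu+n(1+5\alpha).$$

If $Y=Y^{(1)}$, then $\sigma_1^2-\mu\ge\|X^\top u+Y^\top v\|^2/2$. The right side has the law of $(1+\rho)\chi_n^2$, so

$$\sigma_1^2\ge\mu+n(1+20\alpha)(1-2\alpha)\ge\mu+n(1+17\alpha).$$

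*Rounding.* Before feeding any entry to the algorithm, clip it to $[-\sqrt\mu,\sqrt\mu]$, multiply it by $(k/\varepsilon)^3$, and round it to an integer. The resulting entries are admissible, and the information bound is unaffected. On the events above, nothing in the final window is clipped.

In the original units, rounding changes the window by at most $(\varepsilon/k)^2$ in norm. It therefore changes $\sigma_1^2$ by at most $1\le\alpha n$. The window has rank at most $n$, so the error allowed by (1.1) is at most

$$\varepsilon\big(18qn(1+n/k)+1\big)\le54c_1n+\varepsilon\le\alpha n.$$

Comparing the squared estimate with $\mu+n(1+11\alpha)$ thus identifies each case with probability at least $2/3-o(1)$. The two laws of $(\Xi_i,Y)$ must have total variation distance at least $1/3-o(1)$. For large $m$ this contradicts Lemma 5.2. ∎

### 5.3. Summary

Under the hypotheses of Theorem 5.1, the smaller of the bounds in Theorems 4.1 and 4.2 matches the lower bound up to logarithmic factors.

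The rank (3.4) is optimal in the same sense. If $d\le k/\varepsilon$, Theorem 5.1 shows that a model with $d$ words of logarithmic length per row needs nearly $k/\varepsilon$ rows. If $d>k/\varepsilon$, take a window consisting of $\lfloor k/(4\varepsilon)\rfloor$ orthonormal rows and zero rows. Then (1.1) forces that many estimates to be nonzero, so a matrix whose singular values are the estimates has at least that rank.

The case $k=d$ isolates the cost of expiry. If removed rows are supplied again, the $d^2$ entries of the Gram matrix give all singular values exactly. If they are not, estimating $\sigma_1$ to relative accuracy $\varepsilon$ requires $\Omega(d^2/\varepsilon)$ bits.

## 6. Concluding remarks

A moving-window SVD can reach the accuracy (1.1) deterministically, with no accumulation of error, at a rank within logarithmic factors of $k/\varepsilon$. For singular values alone, the memory falls to $\tilde O(k^2/\varepsilon^2)$ when the dimension is large. In the range of Theorem 5.1, neither bound can be improved by more than logarithmic factors.

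Three questions remain open:

- What are the exact logarithmic factors? In particular, is the factor $\log^2(2w)$ in (3.4) needed?
- Can the structured eigensolvers used in [10] reduce the term $b^3$ in the update cost, with a proof of floating-point stability?
- How do the methods perform in practice? The constants here were chosen for the proofs, and no experiments were run.
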